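# Learning Nested Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai showed that a Lipschitz function on the unit ball is efficiently learnable as a probabilistic concept, under any distribution, if all of its sublevel sets are halfspaces. We extend this theorem to sublevel sets defined by polynomials of any fixed degree $k$, and to arbitrary convex domains. We assume no margin and no bound on coefficients. On the $n$-dimensional ball, $L$-Lipschitz functions are learned from $n^{k-1}\mathrm{poly}(L/\epsilon)$ examples, and the power $n^{k-1}$ is optimal. The case $k=1$ is Kalai's dimension-free theorem, which we show holds on every convex subset of the ball.

The extension does not follow from the kernel trick, because the polynomial defining a level set may have arbitrarily small margin. We construct a different polynomial whose covariance with the labels is of order $L^{-(2^k-1)}$. We then show that on convex domains no efficient statistical query algorithm can improve the exponent $2^k-1$.

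## 1 Introduction

Suppose we want the probability that a machine part will fail, given $n$ sensor readings. The risk may be low inside an operating range and rise in every direction away from it, along contours that change shape as the risk grows. Flat contours cannot describe this, but algebraic contours of low degree can.

We use the probabilistic-concept model of Kearns and Schapire [14]. The learner receives independent examples $(x,y)\in K\times[0,1]$ from an unknown distribution $\mathcal D$. The only promise is that $f(x)=\mathrm E[y\mid x]$ belongs to a given class. With probability $1-\delta$, the learner must output $h:K\to[0,1]$ with
$$\mathrm E[(h(x)-f(x))^2]\le\epsilon. \tag{1}$$

*Remark 1.* We will bound the absolute error $\mathrm E|h(x)-f(x)|$, in expectation over the training run. This suffices for (1), since $(h-f)^2\le|h-f|$. Run the learner $O(\log(1/\delta))$ times with accuracy $\epsilon/4$, and keep the hypothesis with least squared loss on $O(\epsilon^{-2}\log(1/\delta))$ fresh examples.

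### 1.1 Nested Polynomial Functions

Let $B$ be the Euclidean unit ball in $\mathbb R^n$, let $K\subseteq B$ be compact and convex, and let $L\ge1$. Write $\mathcal P_k$ for the polynomials of degree at most $k$. We call $f:K\to[0,1]$ a *nested polynomial function* (NPF) of degree $k$ if for every $t$ there is $p_t\in\mathcal P_k$ with
$$\{x\in K\mid f(x)\le t\}=\{x\in K\mid p_t(x)\le0\}.$$
Nothing is assumed about how $p_t$ varies with $t$. Let $\mathrm{NPF}_{k,L}(K)$ be the class of such functions that are $L$-Lipschitz on $K$. For example, it contains every $L$-Lipschitz function $u(p/q)$ with $p,q\in\mathcal P_k$, $q>0$ on $K$, and $u:\mathbb R\to[0,1]$ continuous and nondecreasing. The denominator may come arbitrarily close to zero.

The class $\mathrm{NPF}_{1,L}(B)$ consists of Kalai's Lipschitz *nested halfspace functions* (NHFs). His main theorem [11, Result 1] learns it efficiently from $\mathrm{poly}(L/\epsilon)$ examples.

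Throughout, $k$ is fixed, implied constants may depend on $k$, and
$$\Delta=L^{2^k-1}/\epsilon^{2^k}.$$

**Result 1.** *The class $\mathrm{NPF}_{k,L}(K)$ can be learned to expected absolute error $\epsilon$ from $m$ examples in time $\mathrm{poly}(m,n)$, where:*

- *(a) $m=O(\rho^{-2k}n^{k-1}\Delta^3)$ if $K$ contains a ball of known radius $\rho$. In particular, $m=O(n^{k-1}\Delta^3)$ for $K=B$.*
- *(b) $m=O(n^k\Delta^3/\epsilon)$ for every $K$.*
- *(c) $m=O(L^7/\epsilon^{10})$ for every $K$, if $k=1$.*

*The learner need not know $K$.*

Kalai notes that his algorithm can be kernelized. His guarantee then requires $f$ to extend to a Lipschitz NHF on the whole unit ball of the feature space, which is a much stronger assumption. For small $\zeta>0$, consider
$$f(x)=\frac12+\frac14\left(x_1+\frac{x_2^3}{x_2^2+x_3^2+\zeta}\right)\in\mathrm{NPF}_{3,2}(B).$$
Up to scale, the only cubic describing the level $1/2$ is the irreducible polynomial $p=x_1(x_2^2+x_3^2+\zeta)+x_2^3$. At $(\pm\frac12,0,0)$ we have $f=\frac12\pm\frac18$, but $p=\pm\zeta/2$. The margin thus tends to zero on both sides of the surface. By [11, Lemma 4], any NHF extending $f$ to the cubic feature ball has Lipschitz constant $\Omega(1/\zeta)$. Result 1 has no dependence on $\zeta$.

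### 1.2 Limits on Learning

The dependence on $n$ in Result 1(a) is optimal, even for learners with unlimited time.

**Result 2.** *For every $k\ge2$ there is a constant $L$ such that, for all large $n$, every learner for $\mathrm{NPF}_{k,L}(B)$ using at most $n^{k-1}/2$ examples has expected squared error at least $1/10$ on some distribution.*

One might expect the dependence on $L$ to be $L^{O(k)}$. For statistical query algorithms [13], this is impossible. Such an algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an additive *tolerance* $\tau$.

**Result 3.** *Fix $k$ and $\beta\in(0,1)$, and consider either setting:*

- *(I) $K$ is unknown and contains a ball of radius $\rho_k$, a suitable positive constant, and $b=2^k-1$.*
- *(II) $K=B$, $k\ge2$, and $b=2^{\lfloor k/2\rfloor}-1$.*

*There is $\epsilon>0$ such that for all large $L$, in some dimension $n\le L^\beta$, learning $\mathrm{NPF}_{k,L}(K)$ to squared error $\epsilon$ with probability $1/2$ requires $\exp(L^{\Omega(1)})$ queries of tolerance $\tau=L^{-b+\beta}$. The same holds for finding $h:B\to[0,1]$ with $\mathrm{cov}(y,h(x))\ge\tau$, given that $\mathrm{var}(f(x))\ge\epsilon$.*

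Section 3 gives a statistical query weak learner whose exponent matches (I).

## 2 Preliminaries: Real-Valued Learning

| Concept class | Level sets | Regularity assumed |
|---|---|---|
| Monotone single-index models [9, 10, 12] | Parallel hyperplanes | Lipschitz link, bounded weights |
| Kernel generalized linear models [8] | Parallel in feature space | Lipschitz link, bounded kernel norm |
| NHFs [11] | Nested hyperplanes | Lipschitz on the whole (feature) ball |
| NPFs (this paper) | Nested surfaces of degree $k$ | Lipschitz on a convex input domain |

Margin assumptions can also be removed for classification with Massart noise [3], but that guarantee concerns classification error and gives no estimate of $f$.

Running times below count arithmetic operations and biased coin flips.

### 2.1 Polynomials and Features

Write $\|q\|_K=\max_K|q|$. For a univariate polynomial $P$, write $\|P\|=\max_{[0,1]}|P|$. By equivalence of norms, there is $A=A(k)\ge1$ such that every $P$ of degree at most $k$ satisfies
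$$|P^{(j)}(s)|/j!\le A\|P\|\qquad(0\le j\le k,\ 0\le s\le1). \tag{2}$$

We also use the polarization inequality. A homogeneous polynomial $q$ of degree $j\le k$ equals $T(x,\dots,x)$ for a symmetric multilinear form $T$, and
$$|T(x_1,\dots,x_j)|\le e^k\|q\|_B\qquad(x_1,\dots,x_j\in B). \tag{3}$$

Let $\Phi_k(x)=(k+1)^{-1/2}(1,x,x^{\otimes2},\dots,x^{\otimes k})$, which has norm at most $1$ on $B$.

**Lemma 1.** *If $K$ contains a ball of radius $\rho$, every $q\in\mathcal P_k$ with $\|q\|_K\le1$ can be written as $w\cdot\Phi_k$ with $\|w\|^2=O(\rho^{-2k}n^{k-1})$.*

The proof is in the appendix.

### 2.2 Real Boosting by Forecasting

To obtain the optimal power of $n$, we need a booster whose sample size is linear in $\|w\|^2$. We use defensive forecasting [17, 18], with randomization between adjacent grid points as in Foster's calibration algorithm [6]. It is known that calibration against a class of tests, together with a weak learning condition, yields accurate prediction; see Globus-Harris et al. [7] and Noarov and Roth [15]. This subsection adapts those ideas to our setting.

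**Definition 1 (Witnesses).** *Let $\Phi$ be a feature map on $K$ with $\|\Phi(x)\|\le1$, and let $\gamma,\eta\in(0,1]$. We say $f$ has $(W,\gamma,\eta)$-witnesses if for every $t\in[0,1]$ there is a function $q=w\cdot\Phi$ with $\|w\|\le W$, $|q|\le1$ on $K$, and*
$$(f(x)-t)\,q(x)\ge\gamma\,(|f(x)-t|-\eta)\qquad\text{whenever }\Phi(x)\ne0.$$

```
1. Set v_0 = v_1 = ... = v_J = 0.
2. For i = 1, ..., m:
   (a) Define a prediction h_i(x) and a random index I(x).
       Let a_j = v_j · Φ(x).
       - If a_0 ≤ 0, then h_i(x) = 0 and I(x) = 0.
       - If all a_j > 0, then h_i(x) = 1 and I(x) = J.
       - Otherwise let j be least with a_j ≤ 0. Then h_i(x) = j/J.
         Set I(x) = j with probability a_{j-1}/(a_{j-1} - a_j),
         and I(x) = j-1 otherwise.
   (b) Draw (x_i, y_i), and sample I_i = I(x_i).
   (c) Add (y_i - h_i(x_i)) Φ(x_i) to v_{I_i}.
3. OUTPUT h = (h_1 + ... + h_m)/m.
```

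**Fig. 1.** The learner. Training and prediction use $\Phi$ only through inner products.

**Theorem 1.** *Suppose $f$ has $(W,\gamma,\eta)$-witnesses. With $J=\lceil1/(\gamma\eta)\rceil$ and $m\ge W^2J^2(J+1)$, the algorithm of Figure 1 has expected absolute error at most $4\eta+\Pr[\Phi(x)=0]$.*

*Proof.* In round $i$, the sum $\sum_j\|v_j\|^2$ grows by at most $2(y_i-h_i(x_i))a_{I_i}+1$. The first term is nonpositive in the first two cases of step (a), and has mean zero over $I_i$ in the third. So the final vectors satisfy $\mathrm E\sum_j\|v_j\|^2\le m$.

Fix a witness $q_j=w_j\cdot\Phi$ for each threshold $j/J$. Given the past, $x_i$ and $I_i$, the label $y_i$ has mean $f(x_i)$. By Cauchy–Schwarz,
$$\mathrm E\sum_i(f(x_i)-h_i(x_i))\,q_{I_i}(x_i)=\mathrm E\sum_jw_j\cdot v_j\le W\sqrt{(J+1)m}\le\frac mJ.$$
Since $|h_i(x_i)-I_i/J|\le1/J$, the $i$th summand on the left is at least
$$\gamma\Big(|f(x_i)-h_i(x_i)|-\frac1J-\eta-\mathbf 1[\Phi(x_i)=0]\Big)-\frac1J.$$
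The function $h_i$ is independent of $x_i$. Hence the average expected error of the $h_i$ is at most
$$\eta+\frac1J+\frac2{\gamma J}+\Pr[\Phi(x)=0]\le4\eta+\Pr[\Phi(x)=0].$$
By convexity the same bound holds for $h$. □

## 3 Learning Continuous NPFs

Our main tool turns a polynomial with the correct sign into a witness of the same degree.

**Theorem 2.** *Let $g:K\to[-1,1]$ be $L$-Lipschitz. Suppose $p\in\mathcal P_k$ satisfies $\|p\|_K=1$ and $gp\ge0$ on $K$. For every $\eta\in(0,1]$ there is $q\in\mathcal P_k$ with $\|q\|_K\le1$ such that, for all $x\in K$,*
$$g(x)q(x)\ge\gamma\,(|g(x)|-\eta),\qquad\gamma=\frac1{4A}\Big(\frac{\eta}{100AL}\Big)^{2^k-1}. \tag{4}$$
*If $k=1$, then also $\|\nabla q\|\le\|\nabla p\|$.*

A first attempt is to average $p$ over a small neighborhood of $x$. This creates a margin where $|g|$ is large. It may also flip the sign where $|g|$ is small, and the resulting loss can exceed the gain. We instead combine differences of $p$ at $k$ scales, each about the square of the next. The construction takes place in one variable.

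**Lemma 2.** *For $0<r\le1/10$ there is a linear combination $\ell$ of evaluations at points of $[0,1]$ with the following properties. For every univariate $P$ of degree at most $k$, we have $|\ell(P)|\le\|P\|$. If moreover $\|P\|=1$ and $P\ge0$ on $[0,\sigma]$, where $\sigma\in[0,1]$, then*
$$\sigma\,\ell(P)\ge\frac{r^{2^k-1}}{4A}\,(\sigma-50Ar).$$

Section 3.1 proves the lemma. We first derive Theorem 2 and Result 1 from it.

*Proof (of Theorem 2).* Choose $z\in K$ with $|p(z)|=1$, and take $\ell$ from Lemma 2 with $r=\eta/(100AL)$. Define
$$P_x(s)=p(x+s(z-x)),\qquad q(x)=\ell(P_x).$$
Then $q\in\mathcal P_k$. For $x\in K$, convexity gives $\|P_x\|\le1$, with equality at $s=1$. Thus $\|q\|_K\le1$.

Inequality (4) is trivial if $g(x)=0$. Otherwise let $\sigma=|g(x)|/(2L)$ and $P=\mathrm{sgn}(g(x))P_x$. For $0\le s<\sigma$,
$$|g(x+s(z-x))-g(x)|\le2Ls<|g(x)|.$$
So $g$ keeps its sign on this segment, and $P\ge0$ on $[0,\sigma]$. Lemma 2 gives
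$$g(x)q(x)=2L\sigma\,\ell(P)\ge\gamma\,(|g(x)|-100ALr),$$
which is (4). If $k=1$, then $q(x)=\ell(1-s)\,p(x)+\ell(s)\,p(z)$, and $|\ell(1-s)|\le1$. □

*Proof (of Result 1).* In each part we take $\eta=\Theta(\epsilon)$ and $\gamma$ as in (4), so that $J=O(\Delta)$ in Theorem 1.

**Part (a).** Fix $t$. If $p_t$ vanishes on all of $K$, replace it by $-1$. Scale it so that $\|p_t\|_K=1$. Since $(f-t)p_t\ge0$, Theorem 2 applies to $g=f-t$. By Lemma 1, $f$ has $(W,\gamma,\eta)$-witnesses for $\Phi_k$ with $W^2=O(\rho^{-2k}n^{k-1})$. Apply Theorem 1 with $\eta=\epsilon/4$.

**Part (b).** Let $\varphi(x)$ list the $n_k=\binom{n+k}k$ monomials of degree at most $k$. Draw $m_0=\lceil4n_k/\epsilon\rceil$ points $x_i$, and let $\Sigma=\sum_i\varphi(x_i)\varphi(x_i)^\top$, with pseudoinverse $\Sigma^+$. Call $x$ *covered* if $\varphi(x)$ is in the range of $\Sigma$ and $\varphi(x)^\top\Sigma^+\varphi(x)\le1$. Set $\Phi(x)=(\Sigma^+)^{1/2}\varphi(x)$ for covered $x$, and $\Phi(x)=0$ otherwise. Inner products of these features are computable from $\Sigma^+$.

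Add a fresh point $x$ to the sample, and let $\Sigma'=\Sigma+\varphi(x)\varphi(x)^\top$. The leverage scores $\varphi^\top(\Sigma')^+\varphi$ of the $m_0+1$ points sum to at most $n_k$. The score of $x$ is $1$ if $\varphi(x)$ is outside the range of $\Sigma$. Otherwise it is $a/(1+a)$, where $a=\varphi(x)^\top\Sigma^+\varphi(x)$. So an uncovered $x$ has score above $1/2$. Covered points have $\Phi(x)\neq0$, and exchangeability gives
$$\mathrm E\Pr[\Phi(x)=0]\le\frac{2n_k}{m_0+1}\le\frac\epsilon2.$$

Let $q=c\cdot\varphi$ be the polynomial that Theorem 2 gives for $f-t$, and let $w=\Sigma^{1/2}c$. Then $w\cdot\Phi=q$ on covered points, and $\|w\|^2=\sum_iq(x_i)^2\le m_0$. Apply Theorem 1 on fresh examples with $W^2=m_0$ and $\eta=\epsilon/8$.

**Part (c).** Fix $t$, let $a=\gamma\eta$, and define the $L$-Lipschitz function
$$g=\mathrm{sgn}(f-t)\,(|f-t|-a)_+.$$
The sets $K_-=\{f\le t-a\}$ and $K_+=\{f\ge t+a\}=\bigcap_{s<t+a}\{f>s\}$ are compact and convex. If one of them is empty, a constant $p=\pm1$ satisfies $gp\ge0$.

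Otherwise their distance is at least $2a/L$. The perpendicular bisector of a closest pair gives an affine function with unit gradient that is at least $a/L$ on $K_+$ and at most $-a/L$ on $K_-$. Normalizing it gives $p$ with $\|p\|_K=1$, $gp\ge0$ and $\|\nabla p\|\le L/a$.

In either case Theorem 2 gives an affine $q$ with $\|q\|_K\le1$ and $\|\nabla q\|\le L/a$. Thus $q=w\cdot\Phi_1$ with $\|w\|=O(L/a)=O(L\Delta)$, and
$$(f-t)q\ge gq-a\ge\gamma(|f-t|-a-\eta)-a\ge\gamma(|f-t|-3\eta).$$
Take $\eta=\epsilon/12$. Theorem 1 then needs $O(L^2\Delta^5)=O(L^7/\epsilon^{10})$ examples. □

*Remark 2.* Inequality (4) and part (b) make no use of Euclidean structure. They hold when $K$ lies in the unit ball of any norm and the Lipschitz condition is stated in that norm.

*Remark 3.* Suppose $\mathrm{var}(f(x))\ge\epsilon$. Taking $g=f-\mathrm E[y]$ and $\eta=\epsilon/2$ in Theorem 2 gives $\mathrm{cov}(y,q(x))=\Omega(1/\Delta)$. For $k=1$ this is the bound $\Omega(\epsilon^2/L)$ of [11, Lemma 2].

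When $\rho$ is constant, Lemma 1 then shows that the vector $\mathrm E[(y-\mathrm E[y])\Phi_k(x)]$ has norm $\Omega(n^{-(k-1)/2}/\Delta)$. Estimate it with $O(n^k)$ statistical queries of tolerance $\Theta(n^{-k}/\Delta)$, and normalize the estimate to a unit vector $w$. Then $h=(1+w\cdot\Phi_k)/2$ has covariance $\Omega(n^{-k}/\Delta)$ with $y$. Since $\beta$ is arbitrary in Result 3(I), the exponent $2^k-1$ of this weak learner is optimal.

### 3.1 Proof of Lemma 2

Define nodes and weights by $s_0=0$, $c_0=1$, and
$$s_j=10\,r^{2^{k-j}},\qquad c_j=\frac{c_{j-1}s_j}{10}=r^{2^k-2^{k-j}}\qquad(1\le j\le k).$$
Then $s_k\le1$ and $c_k=r^{2^k-1}$. For $j\ge1$ we have $s_{j-1}\le s_j/10$, $c_j\le c_{j-1}/10$, and
$$s_jc_j=10\,r\,c_k. \tag{5}$$

Write $P$ in Newton form,
$$P(s)=\sum_{j=0}^kd_j\prod_{i<j}(s-s_i).$$
The divided difference $d_j$ is a fixed linear combination of $P(s_0),\dots,P(s_j)$. It equals $P^{(j)}(\xi)/j!$ for some $\xi\in[0,1]$, so $|d_j|\le A\|P\|$ by (2). The Newton form also gives $\|P\|\le\sum_j|d_j|$. Set
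$$\ell(P)=\frac1{2A}\sum_{j=0}^kc_jd_j.$$
Since $\sum_jc_j\le2$, we have $|\ell(P)|\le\|P\|$.

Now suppose $\|P\|=1$ and $P\ge0$ on $[0,\sigma]$. Let $j^*$ be the largest index with $s_{j^*}\le\sigma$. For $j\le j^*$, divide the inequality $P(s_j)\ge0$ by $\prod_{i<j}(s_j-s_i)$. Each factor is at least $s_j/2$, so
$$d_j\ge-\sum_{i<j}(2/s_j)^{j-i}|d_i|.$$
Since $c_j\le c_i(s_j/10)^{j-i}$, this gives
$$c_jd_j\ge-\sum_{i<j}5^{-(j-i)}c_i|d_i|.$$
Any number $x\ge-a$, with $a\ge0$, satisfies $x\ge|x|-2a$. Summing over $j\le j^*$ and using $2\sum_{i\ge1}5^{-i}=1/2$, we obtain
$$\sum_{j\le j^*}c_jd_j\ge\frac12\sum_{j\le j^*}c_j|d_j|. \tag{6}$$

**Case 1:** $j^*=k$. The right side of (6) is at least $c_k/2$. Hence $\ell(P)\ge c_k/(4A)$, which suffices.

**Case 2:** $j^*<k$. By (6), the terms with $j\le j^*$ have nonnegative sum. The remaining terms sum to at least $-2Ac_{j^*+1}$. Since $\sigma<s_{j^*+1}$, equation (5) gives
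$$\sigma\,\ell(P)\ge-s_{j^*+1}c_{j^*+1}=\frac{c_k}{4A}(-40Ar).$$
Finally, $\sigma<10r\le10Ar$, so $-40Ar\ge\sigma-50Ar$. □

## 4 Lower Bounds

### 4.1 Dependence on the Dimension

We fit $n^{k-1}$ random labels with a polynomial of bounded norm. Sharp general bounds for such sums of random tensors are due to Al-Ghattas, Chen and Sanz-Alonso [1]. The case we need has a short direct proof.

*Proof (of Result 2).* Independently choose $n^{k-1}$ uniform points $x_i\in\{\pm1/\sqrt n\}^n$ and uniform signs $s_i$. Let $T(x)=\sum_is_i(x_i\cdot x)^k$.

Fix a unit vector $v$, and put $\xi=\sqrt n\,x_i\cdot v$ and $Z=s_i(x_i\cdot v)^k$. Then $Z$ is symmetric, $|Z|\le\xi^2/n$, and $\Pr[|\xi|\ge a]\le2e^{-a^2/2}$. Using $\cosh z\le1+z^2e^{|z|}$, for $0\le\theta\le n/4$ we get
$$\mathrm E\,e^{\theta Z}\le1+\theta^2n^{-k}\,\mathrm E[\xi^{2k}e^{\xi^2/4}]\le\exp(C\theta^2n^{-k}),$$
where $C=C(k)\ge1$. So a sum $S$ of at most $n^{k-1}$ independent copies of $Z$ satisfies
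$$\Pr[|S|\ge a]\le2\exp(C\theta^2/n-\theta a). \tag{7}$$

By (3), $T$ is $ke^k\|T\|_B$-Lipschitz on $B$. Hence $\|T\|_B$ is at most twice the maximum of $|T|$ over a $1/(2ke^k)$-net of the sphere. Such a net can be chosen with $e^{O(n)}$ points. Applying (7) with $\theta=n/4$ and a large constant $a$ shows that $T$ is $O(1)$-Lipschitz with probability $1-o(1)$.

Next condition on $x_i$, and apply (7) to $T(x_i)-s_i$ with $\theta=n/(4C)$ and $a=1/2$. A union bound shows that, with probability $1-o(1)$, we have $s_iT(x_i)\ge1/2$ for all $i$.

When both events hold, clipping $1/2+T$ to $[0,1]$ gives $f\in\mathrm{NPF}_{k,O(1)}(B)$ with $f(x_i)=(1+s_i)/2$ for all $i$.

Give the learner examples $(x_i,(1+s_i)/2)$ with $i$ uniform. At least half the indices are never drawn, and their signs are independent of everything the learner sees. Its expected squared loss against the labels is therefore at least $1/8$. Failure of the two events contributes only $o(1)$, so some valid instance has expected error at least $1/10$. □

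### 4.2 Dependence on the Lipschitz Constant

We first build a Lipschitz NPF in constant dimension that is nearly uncorrelated with all polynomials of a given degree. We then hide it in high dimension. The second step follows the moment-matching method of Diakonikolas, Kane and Stewart [2], also used for Massart noise in [4], and the correlation argument of Feldman et al. [5].

Write $z=(\xi,\omega)\in\mathbb R^2$. The two settings of Result 3 use the following choices.

| | $d$ | $\Gamma$ | $N(z)$ | $Q(z)$ | Range of $c$ | $\psi(c)$ |
|---|---|---|---|---|---|---|
| (I) | $k-1$ | $\{-\omega\le\xi\le\omega\}$ | $\xi^2$ | $\omega$ | $[0,\infty)$ | $c$ |
| (II) | $\lfloor k/2\rfloor-1$ | $\mathbb R^2$ | $\xi^3$ | $\xi^2+\omega^2$ | $\mathbb R$ | $c^2$ |

In both settings $b=2^{d+1}-1$. Let $D=2d+2$. Let $\mathcal C\subseteq\mathbb R^D$ be the convex cone of points $u=(a,z_1,\dots,z_d,c)$ with $a\in\mathbb R$, $z_j\in\Gamma$, and $c$ in the stated range. For $0\le\zeta\le1$ and $\lambda\ge1$, define on $\mathcal C$
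$$F_\zeta(u)=a+\sum_{j=1}^d\frac{N(z_j)}{Q(z_j)+\zeta},\qquad G_\zeta(u)=\mathrm{clip}_{[-1,1]}\Big(\lambda\,\mathrm{sgn}(F_\zeta)\,\big(|F_\zeta|-\psi(c)\big)_+\Big),$$
with $0/0=0$. Each fraction is $5$-Lipschitz on $\Gamma$, by differentiation, and is within $\sqrt\zeta$ of its value at $\zeta=0$. So $F_\zeta$ is $O(1)$-Lipschitz and $|F_\zeta-F_0|\le d\sqrt\zeta$. Also, $G_\zeta$ is $\lambda$-Lipschitz in each of the quantities $F_\zeta$ and $\psi$.

The nontrivial sublevel sets of $G_\zeta$ are
$$\{G_\zeta\le t\}=\begin{cases}\{F_\zeta-\psi\le t/\lambda\},&0\le t<1,\\ \{F_\zeta+\psi\le t/\lambda\},&-1\le t<0.\end{cases} \tag{8}$$
For $\zeta>0$, multiply these inequalities by $\prod_j(Q(z_j)+\zeta)>0$. They become polynomial inequalities of degree at most $d+1$ in (I) and $2d+2$ in (II). In both settings the degree is at most $k$.

Fix an integer $M\ge1$. Constants in the next two lemmas depend on $k$ and $M$, but not on $\lambda$.

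**Lemma 3.** *For all large $\lambda$ there is a multiset $U\subseteq\mathcal C\cap\{c=0\}$ of $O(1)$ points of norm $O(1)$, at two of which $|G_0|=1$, such that every monomial $q$ of degree at most $M$ satisfies*
$$\Big|\sum_{u\in U}G_0(u)q(u)\Big|=O(\lambda^{-b}).$$

*Proof.* For $0\le j\le d$, let $Y_j$ be the subspace where $c=0$ and $z_{j+1}=\dots=z_d=0$. Let $Z_j=\{u\in Y_j\cap\mathcal C\mid F_0(u)=0\}$.

We claim that for $j\ge1$, *a polynomial $q$ that vanishes on $Z_j$ vanishes on all of $Y_{j-1}$.* Fix $z_1,\dots,z_{j-1}\in\Gamma$ and put $a'=a+\sum_{i<j}N(z_i)/Q(z_i)$. On $Y_j$, the polynomial $q$ becomes a polynomial $\tilde q(a',z_j)$. It vanishes at $a'=-N(z_j)/Q(z_j)$ for all $z_j$ in an open set. Hence $Qa'+N$ divides $\tilde q$ over the field of rational functions in $z_j$. Since $N$ and $Q$ are coprime, Gauss's lemma gives divisibility as polynomials. As $N(0)=Q(0)=0$, we get $\tilde q(a',0)=0$ for every $a'$. Thus $q$ vanishes on $Y_{j-1}\cap\mathcal C$, which has nonempty interior in $Y_{j-1}$. This proves the claim.

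Let $\mathrm{ev}_u$ denote evaluation at $u$, viewed as a functional on $\mathcal P_M$, and fix a norm on such functionals. Choose a finite $S_j\subseteq Z_j$ whose evaluations form a basis for the span of all evaluations on $Z_j$. By the claim and finite-dimensional duality, this span contains $\mathrm{ev}_u$ for every $u\in Y_{j-1}$. The sets $S_j$ do not depend on $\lambda$.

We build multisets $U_j\subseteq Y_j\cap\mathcal C$ for which
$$\Lambda_j=\sum_{u\in U_j}G_0(u)\,\mathrm{ev}_u\qquad\text{satisfies}\qquad\|\Lambda_j\|=O(\lambda^{-(2^{j+1}-1)}).$$
Let $e$ be the unit vector in direction $a$, and start with $U_0=\{e/\lambda,-e/\lambda\}$. Here $G_0=\pm1$, so $\|\Lambda_0\|=O(1/\lambda)$.

Given $U_{j-1}$, expand
$$-\Lambda_{j-1}=\sum_{u\in S_j}g_u\,\mathrm{ev}_u,\qquad|g_u|=O(\|\Lambda_{j-1}\|).$$
For large $\lambda$ we have $|g_u|\le1$. Form $U_j$ by adding the points $u+g_ue/\lambda$ for $u\in S_j$. At such a point $F_0=g_u/\lambda$ and $\psi=0$, so $G_0=g_u$. Therefore
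$$\Lambda_j=\sum_{u\in S_j}g_u\,(\mathrm{ev}_{u+g_ue/\lambda}-\mathrm{ev}_u),\qquad\|\Lambda_j\|=O(\|\Lambda_{j-1}\|^2/\lambda).$$
This completes the induction. Take $U=U_d$. □

We next smooth these points and add mass where the function is zero, so that the unlabeled distribution has Gaussian moments. The details are in the appendix.

**Lemma 4.** *There are fixed $\alpha>0$ and $u_*\in\mathcal C$ with the following property. For large $\lambda$, let $r=\lambda^{-b-1}$ and $G=G_{r^2}$. There is a probability density $\nu=O(r^{-D})$, supported on a fixed bounded subset of $\mathcal C$, such that $\int G^2\nu\ge\alpha$ and, for every monomial $q$ of degree at most $M$,*
$$\int q\,\nu=\mathrm E_{u\sim\mathcal N(u_*,I)}[q(u)],\qquad\Big|\int Gq\,\nu\Big|=O(\lambda^{-b}).$$

*Proof (of Result 3).* Set
$$\theta=\frac\beta{4b},\qquad n'=\lceil L^\theta\rceil,\qquad n=Dn',\qquad\lambda=L^{1-2\theta},\qquad M=\Big\lceil\frac{4(D(b+1)+2b)}\theta\Big\rceil.$$
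For large $L$ we have $n\le L^\beta$, $\lambda^{-b}=o(\tau)$ and $\tau=o(1)$. Apply Lemma 4, and let $\epsilon=\alpha/5$.

**The instances.** Identify $\mathbb R^n$ with the $D\times n'$ matrices. Under $\mathbb P_0$, let $X$ be standard Gaussian and let $y$ be an independent fair bit. Let $R$ be the ratio of $\nu$ to the density of $\mathcal N(u_*,I)$. For a unit vector $v\in\mathbb R^{n'}$, define $\mathbb P_v$ by its density relative to $\mathbb P_0$:
$$1+H_v=R(u)\big(1+(2y-1)G(u)\big),\qquad u=u_*+Xv.$$
Under $\mathbb P_v$, the point $u$ has density $\nu$, and $\mathrm E[y\mid X]=(1+G(u))/2$.

Let $\mathcal D_v$ be the law of $(x,y)$, where $x=X/(2\sqrt n)$, conditioned on $x\in B$. Under $\mathbb P_v$, the squared norm of $X$ is $O(1)$ plus a $\chi^2_{n-D}$ variable. So the conditioning changes bounded expectations by only $e^{-\Omega(n)}=o(\tau)$. The domain and target are
$$K_v=\{x\in B\mid u_*+2\sqrt n\,xv\in\mathcal C\},\qquad f_v(x)=\frac{1+G(u_*+2\sqrt n\,xv)}2.$$

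In (II), $K_v=B$. In (I), fix an interior point $u_0$ of $\mathcal C$ with norm $1/2$. Since $K_v\supseteq\{x\in B\mid xv\in\mathcal C\}$, it contains a ball about $u_0v^\top$ whose radius $\rho_k$ depends only on $k$.

On $K_v$ the coordinate $c$ is $O(\sqrt n)$, so $\psi$ is $O(\sqrt n)$-Lipschitz on the relevant range. Thus $f_v$ has Lipschitz constant $O(\lambda n)=o(L)$. Together with (8), this shows that $f_v\in\mathrm{NPF}_{k,L}(K_v)$.

**Correlations.** Choosing random sign vectors and applying Hoeffding's inequality gives a set $V$ of $\exp(\Omega(\sqrt{n'}))$ unit vectors with $|v\cdot v'|\le(n')^{-1/4}$ for distinct $v,v'\in V$.

Work in $L^2(\mathbb P_0)$. We have $\|H_v\|^2\le2\sup R=O(\lambda^{D(b+1)})$. The vectors $Xv$ and $Xv'$ are standard Gaussians with coordinatewise correlation $v\cdot v'$. Let $[\,\cdot\,]_j$ denote the degree-$j$ Hermite component under $\mathcal N(u_*,I)$. Averaging over $y$ and using Mehler's formula,
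$$\langle H_v,H_{v'}\rangle=\sum_{j\ge0}(v\cdot v')^j\Big(\|[R-1]_j\|^2+\|[RG]_j\|^2\Big).$$
For $j\le M$, Lemma 4 gives $[R-1]_j=0$ and $\|[RG]_j\|=O(\lambda^{-b})$. So for distinct $v,v'\in V$, our choice of $M$ gives
$$|\langle H_v,H_{v'}\rangle|\le O(\lambda^{-2b})+(n')^{-M/4}\,O(\lambda^{D(b+1)})=O(\lambda^{-2b})\le\tau^2/8.$$

**Queries.** Extend each query $\phi$ by zero outside $B$. Say that $\phi$ *exposes* $v$ if $|\langle\phi,H_v\rangle|>\tau/2$. Suppose $s$ vectors are exposed with the same sign. Cauchy–Schwarz, applied to the average of their $H_v$, gives
$$\frac{\tau^2}4\le\frac{O(\lambda^{D(b+1)})}s+\frac{\tau^2}8.$$
So each query exposes at most $L^{O(1)}$ vectors.

Consider an algorithm making at most $\sqrt{|V|}=\exp(L^{\Omega(1)})$ queries. Fix its random choices, answer every query by its $\mathbb P_0$-expectation, and let $h$ be the output. Append the two queries $2y-1$ and $(2y-1)(2h(x)-1)$, both of which have $\mathbb P_0$-expectation zero.

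A $1-o(1)$ fraction of $V$ is exposed by none of these queries. For each such $v$, all the answers are valid for $\mathcal D_v$. Moreover, under $\mathcal D_v$,
$$|\mathrm E[G]|\le\tau,\qquad|\mathrm E[(2h-1)G]|\le\tau,\qquad\mathrm E[G^2]\ge\alpha-o(1).$$
It follows that $|\mathrm{cov}(y,h)|\le\tau/2$ and
$$\mathrm E[(h-f_v)^2]=\tfrac14\,\mathrm E[(2h-1-G)^2]\ge\tfrac14\,(\mathrm E[G^2]-2\tau)>\epsilon.$$
Averaging over the algorithm's random choices gives a single $v$ on which it fails both tasks with probability $1-o(1)$. Finally, Lemma 4 with $q=1$ shows that every instance has $\mathrm{var}(f_v)\ge\alpha/4-o(1)\ge\epsilon$. □

## 5 Conclusions and Future Work

Lipschitz continuity on a convex domain, together with algebraic level sets of fixed degree, suffices for distribution-free learning in fully polynomial time. On the ball, the sample complexity grows as $n^{k-1}$, and Kalai's dimension-free bound is the first case of this pattern. For statistical query weak learning on convex domains containing a ball of constant radius, the optimal exponent of $L$ is exactly $2^k-1$.

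Three gaps remain. On the ball itself, we only place that exponent between $2^{\lfloor k/2\rfloor}-1$ and $2^k-1$. We have not shown that the factor $\Delta^3$ in the strong learner's sample bound is optimal. Finally, for $k\ge2$ we do not know whether $n^{k-1}\mathrm{poly}(L/\epsilon)$ examples suffice on arbitrarily thin convex domains.

## A Additional Proofs

*Proof (of Lemma 1).* Let the ball in $K$ have center $x_0$. For $x\in B$, the polynomial $P(s)=q(x_0+s\rho(x-x_0)/2)$ has $\|P\|\le1$. By (2), its coefficients are at most $A$ in absolute value. Evaluating at $s=2/\rho$ gives $\|q\|_B=O(\rho^{-k})$.

Applying (2) to $s\mapsto q(sx)$ shows that each homogeneous part $q_j$ of $q$ has $\|q_j\|_B=O(\rho^{-k})$. For $j\ge1$, let $T_j$ be its symmetric tensor. Fixing the first $j-1$ indices of $T_j$ leaves a vector of Euclidean norm $O(\rho^{-k})$, by (3). There are $n^{j-1}$ such vectors, so the squared entries of $T_j$ sum to $O(\rho^{-2k}n^{j-1})$. Take $w=\sqrt{k+1}\,(q_0,T_1,\dots,T_k)$. □

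*Proof (of Lemma 4).* For $u\in\mathcal C$, let $\kappa_u$ be the uniform density on $\{u+ru'\mid u'\in\mathcal C,\ \|u'\|\le1\}$. This set lies in $\mathcal C$, and $\kappa_u=O(r^{-D})$.

Take $U$ from Lemma 3 and let $\mu=\sum_{u\in U}\kappa_u$. For $u\in U$, on the support of $\kappa_u$ we have $\psi\le r$ and $|F_{r^2}-F_0(u)|=O(r)$. Hence $|G-G_0(u)|=O(\lambda r)=O(\lambda^{-b})$ there. For large $\lambda$, it follows that
$$\int G^2\mu\ge1,\qquad\Big|\int Gq\,\mu\Big|=O(\lambda^{-b}) \tag{9}$$
for every monomial $q$ of degree at most $M$.

Gauss–Hermite quadrature with $M+1$ nodes has positive weights and integrates every polynomial of degree at most $2M+1$ exactly against the standard Gaussian [16, §3.4]. Taking products and translating gives a finite grid $S$ centered at $u_*$, with positive weights $\pi_u$, that matches the moments of $\mathcal N(u_*,I)$ up to degree $M$. No nonzero member of $\mathcal P_M$ vanishes on this grid.

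Choose $u_*$ with $a=0$, every $z_j=(0,C_1)$, and $c=C_2$. Take $C_1$ large, and then $C_2$ larger, so that every point within distance $1$ of $S$ lies in $\mathcal C$ and satisfies $|F_0|+d\le\psi$. Then $G=0$ on the support of $\kappa_u$ for each $u\in S$.

Consider the matrix whose columns list the moments of $\kappa_u$ up to degree $M$, for $u\in S$. As $r\to0$, it converges to the evaluation matrix of $S$, which has full row rank. So for small $r$ it has a right inverse of norm $O(1)$.

The moments of $\alpha\mu+\sum_{u\in S}\pi_u\kappa_u$ differ from the Gaussian moments by $O(\alpha+r)$. We can therefore find weights $\pi'_u=\pi_u+O(\alpha+r)$ such that
$$\nu=\alpha\mu+\sum_{u\in S}\pi'_u\kappa_u$$
matches those moments exactly. For a small constant $\alpha$ and large $\lambda$, all $\pi'_u$ are positive. Matching the moment of degree zero makes $\nu$ a probability density. Since $G$ vanishes on the support of the second sum, the remaining claims follow from (9). □
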